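\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\cube}{\mathcal Q}
\newcommand{\err}{\mathcal E_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gh}{\widehat G}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Model-free Rates for Estimating Latent Structure\\ via Nonparametric Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian nonparametric maximum likelihood estimator can be fitted to data from any density, and the connected components of the support of its limit define a latent structure for that density. Aragam and Yang estimated this structure consistently, without a rate and under a tuning condition that involves the unknown limit. We determine the rate. When the Gaussian centers range over a polytope, their estimator, with one explicit tuning, has error at most $\exp(-c\log n/\log\log n)$ for every density with finitely many components, however heavy its tails. The best worst-case exponent $c$ is proportional to the gap between the components, up to factors depending on the dimension. On the line, for every density and at all scales but at most one, the number of components is finite and is recovered exactly, and the error is $O_P(n^{-1/2})$. For a general compact set of centers, a moment of any positive order gives the first rate, with a smaller exponent. Without a tail condition, there are sets of centers for which no estimator has any rate.
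\end{abstract}

\section{Introduction}

Mixture models are often fitted to data that were not generated by a mixture, because the fitted components are a useful summary. Aragam and Yang (2024) gave this practice a target. They project an arbitrary density $p_0$ onto the Gaussian location mixtures of scale $\sigma$, and split the resulting mixing measure along the connected components of its support. Their main result, Theorem~4.4, says that the weights and densities of these components can be recovered consistently from the nonparametric maximum likelihood estimator (NPMLE).

That result assumes no model for $p_0$, whereas the known rates for component estimation assume that $p_0$ is itself a Gaussian mixture. This leaves a question: is there a rate of convergence that holds for all densities? We show that the answer depends on the shape of the set $\Theta$ of allowed centers, which the statistician chooses. If $\Theta$ is a box or any other polytope, there is such a rate, and it has the same form as for a correctly specified model.

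\subsection{Overview}

To see why the shape of $\Theta$ matters, consider an observation far from $\Theta$ in a direction $u$. Its likelihood is governed by the mass near the points of $\Theta$ that are extreme in that direction. If there is a continuum of extreme points, the NPMLE can give each remote observation its own atom. This can bias the weights by an amount comparable to a tail probability of $p_0$, which may decay arbitrarily slowly. A polytope leaves no room for this kind of overfitting. The resulting rates are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Centers $\Theta$ & Tails of $p_0$ & Error of the components\\
\hline
finite union of polytopes & arbitrary & $\exp(-c\log n/\log\log n)$\\
any compact set & some moment finite & $\exp(-c\log n/\log\log n)$\\
any compact subset of $\R$ & arbitrary & $n^{-1/2}$, except at one scale at most\\
a circle and a point in $\R^3$ & arbitrary & no rate, for any estimator\\
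\hline
\end{tabular}
\end{center}

\subsection{Main Ingredients}

The usual analysis of the NPMLE approximates mixtures on a ball that holds most of the sample, so its bounds depend on the tails. We approximate \emph{from above, on the whole space}. For a polytope we construct a small finite family of mixtures such that every mixture is at most $1+\eps$ times one of them everywhere. On the line we find, under misspecification, exact upper bounds in a fixed finite-dimensional space. This removes all logarithmic factors.

Since $p_0$ may vanish on most of $\R^d$, the likelihood controls the fitted density only on some set of positive measure. We pass from that set to the moments of the mixing measure by a Remez inequality, and from the moments to the components by a polynomial partition of unity.

\subsection{Summary of Results and Contributions}

Theorem~\ref{thm:main} gives an almost sure rate for the estimator of Aragam and Yang, for every density and compact $\Theta$ covered by their theorem, and so contains it. For polytopes the rate and the tuning are free of the tails of $p_0$. The theorem rests on a nearly parametric finite-sample bound whose constant does not depend on $p_0$ at all (Proposition~\ref{prop:density}). Theorem~\ref{thm:line} gives the parametric rate on the line, without knowledge of the number of components.

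Two lower bounds apply to all estimators. Theorem~\ref{thm:lower} matches the rate and its dependence on the gap, even for compactly supported densities when $d\ge2$. Theorem~\ref{thm:norate} shows that one cannot drop both the condition on $\Theta$ and the condition on the tails.

\subsection{Related Work}

For correctly specified models, Tai and Aragam (2023) showed that learning two separated Gaussian convolutions on the line takes $(1/\eps)^{\Theta(\log\log(1/\eps))}$ samples. The closest recent work is Nguyen et al.\ (2026). For countably discrete mixing measures in any fixed dimension, they obtain the rate $\exp(-c\log n/\log\log n)$ for masses of separated blocks and other local features, with minimax lower bounds. The form of the rate is therefore known. Both papers take the data to follow the mixture model. Our contribution is that the rate survives for arbitrary $p_0$, together with the order of $c$ in the gap.

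Hellinger rates for the correctly specified NPMLE are given by Ghosal and van der Vaart (2001) and Saha and Guntuboyina (2020). For finite mixtures, Zhang and Volgushev (2026) prove exact parametric rates, and Han et al.\ (2026) bound the number of fitted atoms. Our passage from moments to mixing measures follows Wu and Yang (2020) and Zhang and Volgushev (2026).

For misspecified convex models, Patilea (2001) derives rates from entropy conditions, and we use a bounded contrast of the kind found there. Covers by domination, called ratio covers, were developed for mixtures of finitely many given densities by Compton et al.\ (2026). Ours concerns a continuum of Gaussians, and uses a dyadic expansion of the Laplace kernel as in Rokhlin (1988). Discreteness of projections is a classical theme of rate--distortion theory (Fix, 1978; Rose, 1994), and arbitrarily slow rates are classical in density estimation (Devroye, 1983).

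\subsection{Notation}

Throughout, $\Theta\subset\R^d$ is compact with diameter $b>0$, and $\P(\Theta)$ is the set of probability measures on it. We write $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density, $p_G=\phi_\sigma*G$, and $\M_\sigma(\Theta)=\{p_G:G\in\P(\Theta)\}$. The data $Y_1,Y_2,\dots$ are i.i.d.\ with density $p_0$ and law $P_0$. Their empirical measure is $P_n$, and $Pf=\int f\,dP$. The $1$-Wasserstein distance is $W_1$, and $A(\eta)=\{x:\dist(x,A)\le\eta\}$.

Section~\ref{sec:back} defines the target and the estimator. Section~\ref{sec:multi} studies the projections, Section~\ref{sec:est} states the rates, and Section~\ref{sec:lower} states the lower bounds. The appendices contain the proofs.

\section{Background}\label{sec:back}

\subsection{The NPMLE and Its Limit}

The NPMLE $\Gh=\Gh_{n,\sigma}$ is any measurably chosen maximizer of $P_n\log p_G$ over $\P(\Theta)$. Its target is the Kullback--Leibler projection of $p_0$. For heavy-tailed $p_0$ the divergence can be infinite on all of $\M_\sigma(\Theta)$, so we define the projection by its first-order condition, in the spirit of Li (1999) and Lardy et al.\ (2024).

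\begin{proposition}\label{prop:proj}
For every density $p_0$ there is exactly one $G_\sigma\in\P(\Theta)$ such that $p_\sigma:=p_{G_\sigma}$ satisfies
\begin{equation}\label{eq:foc}
P_0[p_G/p_\sigma]\le1\qquad\text{for all }G\in\P(\Theta).
\end{equation}
It minimizes $D_{\rm KL}(p_0\,\|\,p_G)$, uniquely so if the minimum is finite.
\end{proposition}
\begin{proof}See Appendix~\ref{app:proj}.\end{proof}

\subsection{Components and Their Estimator}

Let $S_1,\dots,S_{N_\sigma}$ be the connected components of $S=\supp(G_\sigma)$, and set
\[
\lambda_k=G_\sigma(S_k),\qquad f_k=\phi_\sigma*G_\sigma(\cdot\,|\,S_k),\qquad \xi=\min_{k\ne l}\dist(S_k,S_l),
\]
with $\xi=b$ if $N_\sigma=1$. Here $N_\sigma<\infty$. This is implicit in Aragam and Yang (2024), whose procedure takes $N_\sigma$ as input and whose proof uses $\xi>0$.

Their estimator has tuning parameters $\delta_n,t_n>0$. Let $\widehat g$ be the convolution of $\Gh$ with the uniform density on $[-\delta_n,\delta_n]^d$, and let $\widehat L=\{\widehat g>t_n\}$. Single linkage at height $h$ groups two points of $\widehat L$ if a finite chain in $\widehat L$ with steps at most $h$ joins them. Choose a height giving $N_\sigma$ groups, and let $E_1,\dots,E_{N_\sigma}$ be their Voronoi cells in $\Theta$, with ties broken by index. (If there is no such height, the output is arbitrary.) The estimates are $\widehat\lambda_k=\Gh(E_k)$ and $\widehat f_k=\phi_\sigma*\Gh(\cdot\,|\,E_k)$. Under the best labeling, the error is
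\[
\err=\max_k\Big[|\widehat\lambda_k-\lambda_k|\vee\|\widehat f_k-f_k\|_1\Big].
\]
Call the tuning \emph{admissible} if, almost surely,
\begin{equation}\label{eq:adm}
\delta_n\to0,\quad t_n\to0,\quad t_n\ge 2^{-d}d^{-1/2}\delta_n^{-(d+1)}W_1(\Gh,G_\sigma)\ \text{ for all large }n.
\end{equation}
Theorem~4.4 of Aragam and Yang (2024) asserts that $\err\to0$ almost surely for admissible tuning.

\section{Multiscale Representation}\label{sec:multi}

Our tail-free results use the following condition on the centers.
\begin{equation}
\Theta\text{ is a finite union of convex polytopes, or }d=1.\tag{P}
\end{equation}

\begin{proposition}\label{prop:cover}
Assume \textup{(P)}. For each $0<\eps\le1/2$ there is a set $\N\subset\P(\Theta)$ with $\log|\N|\le C\log^{2d+3}(1/\eps)$ such that every $G\in\P(\Theta)$ has some $G'\in\N$ with
\[
p_G(y)\le(1+\eps)\,p_{G'}(y)\qquad\text{for all }y\in\R^d.
\]
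The constant $C$ depends only on $\Theta$ and $\sigma$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

We measure the fit to $p_\sigma$ where the data can see it, by
\[
\rho(G)=\int\min(p_0/p_\sigma,1)\,|p_G-p_\sigma|.
\]
For $n\ge3$ define
\[
\eps_n^2=\begin{cases}(\log n)^{2d+3}/n&\text{if (P) holds},\\[2pt]
\displaystyle\inf_{R\ge\log n}\Big\{P_0\big(\dist(Y,\Theta)>\sigma R\big)+R^{d+1}/n\Big\}&\text{otherwise}.\end{cases}
\]
The choice $R=n^{1/(d+2)}$ shows that $\eps_n\to0$ always. It also gives $\eps_n^2=O(n^{-(\alpha\wedge1)/(d+2)})$ if $P_0|Y|^\alpha<\infty$ for some $\alpha>0$.

\begin{proposition}\label{prop:density}
There is a constant $C$, depending only on $\Theta$ and $\sigma$, such that for every density $p_0$, every $n\ge3$ and every $x>0$,
\[
\Pr\Big\{\rho(\Gh)>C\big(\eps_n+\sqrt{x/n}\big)\Big\}\le2e^{-x}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:density}.\end{proof}

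On the line, misspecification forces the projection to be a finite mixture.

\begin{proposition}\label{prop:finite}
Let $d=1$ and let $p_0$ be any density. Then $p_0\in\M_\sigma(\Theta)$ for at most one $\sigma>0$. At every other scale, $G_\sigma$ has finite support.
\end{proposition}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

With heavy tails, the usual analyticity argument does not prevent atoms from accumulating at the ends of $\Theta$. We use instead the fact that a Gaussian law is determined by its moments.

\section{Estimation of Latent Structures}\label{sec:est}

\subsection{Rates in Every Dimension}

Put $\ell_n=\log(1/\eps_n)/\log\log(1/\eps_n)$, and consider the explicit tuning
\begin{equation}\label{eq:tuning}
\delta_n=t_n=(\log n)^{-1/(d+3)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p_0$ be any density and $\sigma>0$. Then $W_1(\Gh,G_\sigma)=O(1/\ell_n)$ almost surely. If $N_\sigma<\infty$ and the tuning is admissible, then almost surely, for all large $n$,
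\begin{equation}\label{eq:general}
\err\le\exp\Big(-\frac{\xi}{65\,d^{3/2}\,b}\,\ell_n\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Under \textup{(P)}, the tuning \eqref{eq:tuning} is admissible for every $p_0$, and \eqref{eq:general} gives
\[
\err\le\exp\Big(-\frac{\xi}{131\,d^{3/2}\,b}\cdot\frac{\log n}{\log\log n}\Big).
\]
\item[(b)] The conclusions of \textup{(a)} hold for any compact $\Theta$ if $P_0|Y|^\alpha<\infty$ for some $\alpha>0$, with $131$ replaced by a constant depending on $\alpha$ and $d$.
\item[(c)] If $G_\sigma$ has finite support, then \eqref{eq:general} improves to $\err=O(\eps_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The proof of Aragam and Yang (2024) bounds $\err$ by a multiple of $(-\log W_1(\Gh,G_\sigma))^{-1/2}$. Even with our rate for $W_1$, this would give only $(\log\log n)^{-1/2}$. In (a), the exponent depends on $p_0$ and $\sigma$ only through $\xi$. The sample size from which the bound holds does depend on $p_0$.
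\end{remark}

\subsection{Parametric Rates on the Line}

For $d=1$ we can do without $N_\sigma$. Use the tuning \eqref{eq:tuning}, apply single linkage at height $4\delta_n$, and let $\widehat N$ be the number of groups.

\begin{theorem}\label{thm:line}
Let $\Theta\subset\R$ be compact and let $p_0$ be any density. For every $\sigma$ with $p_0\notin\M_\sigma(\Theta)$, and hence for all $\sigma>0$ but at most one, we have $\widehat N=N_\sigma<\infty$ for all large $n$ almost surely, and
\[
\err=O_P(n^{-1/2}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:line}.\end{proof}

No moment or nondegeneracy condition is imposed. In particular, the theorem covers the critical scales at which atoms of $G_\sigma$ appear, split or merge.

\section{Lower Bounds}\label{sec:lower}

In this section $\err$ denotes the error of an arbitrary sequence of estimators of the weights and component densities. Since Theorem~\ref{thm:main} concerns a fixed density, both lower bounds produce a single density that does not change with $n$.

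\begin{theorem}\label{thm:lower}
Let $\sigma=1$. For each $d$ there is a cube $\Theta\subset\R^d$ with the following property. For every $0<\xi\le b/(2\sqrt d)$ and every sequence of estimators, there is a density $p_0$ with $N_\sigma=2$ and gap $\xi$ such that, with probability at least $1/2$,
\[
\err\ge\exp\Big(-\frac{7\sqrt d\,\xi}{b}\cdot\frac{\log n}{\log\log n}\Big)\qquad\text{for infinitely many }n.
\]
If $d\ge2$, then $p_0$ can be taken bounded and compactly supported.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

A compactly supported density is misspecified at every scale. Thus misspecification, which guarantees the parametric rate on the line, does not guarantee even a polynomial rate in the plane.

Next, let $\Theta_0\subset\R^3$ consist of the circle $\{(u,0):u\in\R^2,\ |u|=1\}$ and the point $e_3=(0,0,1)$. Its convex hull $K$ is a circular cone.

\begin{theorem}\label{thm:norate}
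Let $\sigma=1$ and $\Theta_0\subset\Theta\subset K$, and let $a_n>0$ tend to zero. For any estimators $T_n$ of $p_\sigma$, there is a density $p_0$ such that
\[
\Pr\{\|T_n-p_\sigma\|_1>a_n\}>1/3\qquad\text{for infinitely many }n.
\]
If $\Theta=\Theta_0$, then for any estimators of the components there is a density with $N_\sigma=2$ such that $\Pr\{\err>a_n\}>1/3$ for infinitely many $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:norate}.\end{proof}

\section{Discussion}

Restricting the centers to a box is enough to give the latent structure of an arbitrary density the same form of rate as that of a true Gaussian mixture. Several questions remain. Our upper and lower exponents differ by a factor of order $d^2$. We do not know whether a Euclidean ball of centers gives the rate of Theorem~\ref{thm:main}(a) without a moment condition. Finally, Theorem~\ref{thm:main}, like the result it strengthens, fixes $\sigma$ and takes $N_\sigma$ as given.

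\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
B.~Aragam and R.~Yang (2024). Model-free estimation of latent structure via multiscale nonparametric maximum likelihood. arXiv:2410.22248.

Yu.~Brudnyi and M.~Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

L.~Devroye (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete} 62.

A.~Eremenko and P.~Yuditskii (2007). Uniform approximation of $\operatorname{sgn}x$ by polynomials and entire functions. \emph{J. Anal. Math.} 101.

S.~Fix (1978). Rate distortion functions for squared error distortion measures. \emph{Proc. 16th Allerton Conference}.

S.~Ghosal and A.~van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.

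Y.~Han, Y.~Shen and Y.~Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

T.~Lardy, P.~Gr\"unwald and P.~Harremo\"es (2024). Reverse information projections and optimal e-statistics. \emph{IEEE Trans. Inform. Theory} 70.

J.~Q.~Li (1999). \emph{Estimation of Mixture Models}. PhD thesis, Yale University.

T.~Nguyen, D.~Le, N.~Bariletto and N.~Ho (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

V.~Patilea (2001). Convex models, MLE and misspecification. \emph{Ann. Statist.} 29.

Y.~Polyanskiy and M.~Sellke (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

V.~Rokhlin (1988). A fast algorithm for the discrete Laplace transformation. \emph{J. Complexity} 4.

K.~Rose (1994). A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40.

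S.~Saha and A.~Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48.

W.~M.~Tai and B.~Aragam (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. \emph{COLT}; arXiv:2203.15150.

A.~van der Vaart and J.~Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Y.~Wu and P.~Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Y.~Zhang and S.~Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\par}

\appendix

\section{Proof of Proposition \ref{prop:proj}}\label{app:proj}

In all appendices we rescale so that $\sigma=1$, and write $\phi=\phi_1$, $r_G=p_G/p_\sigma$ and $r_\theta=\phi(\cdot-\theta)/p_\sigma$. Constants $C$ may change from line to line.

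If $P$ has compact support, then $G\mapsto P\log p_G$ is continuous on the weakly compact set $\P(\Theta)$. Differentiating along segments at a maximizer $H$ gives $P[p_G/p_H]\le1$ for all $G$. In particular,
\begin{equation}\label{eq:empfoc}
P_n[1/r_{\Gh}]\le1.
\end{equation}
Let $H_j$ be a maximizer for $P_0$ conditioned on $|Y|\le j$, and let $G_\sigma$ be a subsequential weak limit. Along the subsequence $p_{H_j}\to p_\sigma$ pointwise, so Fatou's lemma gives \eqref{eq:foc}.

If $G$ is another solution, then $P_0[r_G+1/r_G]\le2$, so $r_G=1$ on a set of positive Lebesgue measure. By analyticity $p_G=p_\sigma$, and taking Fourier transforms gives $G=G_\sigma$. Finally, $P_0\log r_G\le P_0r_G-1\le0$, and $P_0\log r_G=0$ forces $r_G=1$ almost surely. The last assertion follows from $D_{\rm KL}(p_0\|p_G)=D_{\rm KL}(p_0\|p_\sigma)-P_0\log r_G$. \qed

\medskip
Since $P_0r_\theta\le1$ and $\int P_0r_\theta\,dG_\sigma(\theta)=1$, we also have
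\begin{equation}\label{eq:contact}
P_0r_\theta=1\qquad\text{for $G_\sigma$-almost every }\theta.
\end{equation}

\section{Proof of Proposition \ref{prop:cover}}\label{app:cover}

Write $\Theta$ as a finite union of simplices, and assign each $\theta$ to the first simplex containing it. If $d=1$, use the single simplex $[\min\Theta,\max\Theta]$ instead. Let $\mathcal V\subset\Theta$ be the set of all vertices and $U$ the uniform law on $\mathcal V$. Put
\[
h(y)=\max_{v\in\mathcal V}v\cdot y,\qquad \psi_\theta(y)=e^{\theta\cdot y-|\theta|^2/2-h(y)},\qquad \psi_G=\int\psi_\theta\,dG=\frac{p_G}{\phi\,e^{h}}.
\]
Then $0<\psi_\theta\le1$ and $\inf_y\psi_U(y)>0$. Let $\eta=2^{-I}<1/(d+1)$ for an integer $I$.

\paragraph{Moving centers onto faces.} Write $\theta=\sum_js_jv_j$ in barycentric coordinates, and set
\[
\tau=\sum_{s_j<\eta}s_j\le d\eta,\qquad \theta^\flat=\frac1{1-\tau}\sum_{s_j\ge\eta}s_jv_j.
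\]
The point $\theta^\flat$ lies in $\Theta$; for $d=1$ it is $\theta$ or an endpoint. Its coordinates $s_j^\flat$ lie in $\{0\}\cup[\eta,1]$, and $|\theta-\theta^\flat|\le b\tau$. Convexity of the exponential gives
$e^{\theta\cdot y-h(y)}\le(1-\tau)e^{\theta^\flat\cdot y-h(y)}+\tau$.
Hence, if $G^\flat$ is the image of $G$ under $\theta\mapsto\theta^\flat$,
\begin{equation}\label{eq:snap}
\psi_G\le\psi_{G^\flat}+C\eta\qquad\text{on }\R^d.
\end{equation}

\paragraph{Reducing the dimension.} With $x_j(y)=h(y)-v_j\cdot y\ge0$, we have $\psi_{\theta^\flat}=e^{-|\theta^\flat|^2/2}\prod_je^{-s_j^\flat x_j}$. For $s\in[\eta,1]$, choose $c\in\{1,\frac12,\dots,2^{1-I}\}$ with $c/2\le s\le c$. Then
\[
e^{-sx}=\sum_{i\ge0}(1-s/c)^i\,\frac{(cx)^i}{i!}e^{-cx},\qquad x\ge0.
\]
The Poisson weights sum to one. So the sum over $i<I$ lies in $[0,1]$ and is within $\eta$ of $e^{-sx}$, uniformly in $x\ge0$. These partial sums, together with the constant needed for $s=0$, span a space of dimension at most $I^2+1$. Multiply over $j$ and integrate over $\theta$. It follows that every $\psi_{G^\flat}$ is uniformly within $(d+1)\eta$ of an element of the sup-norm unit ball of one space, of dimension $D\le C(I^2+1)^{d+1}$.

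\paragraph{Constructing the cover.} Cover this unit ball by at most $(3/\eta)^D$ balls of radius $\eta$. For each ball containing the approximant of some $G^\flat$, keep one such measure $H$. By \eqref{eq:snap}, every $G$ has a kept $H$ with
\[
\psi_G\le\psi_H+C\eta\le\psi_H+C'\eta\,\psi_U=(1+C'\eta)\psi_{G'},\qquad G'=\frac{H+C'\eta U}{1+C'\eta}\in\P(\Theta).
\]
Take $I=O(\log(1/\eps))$ with $C'\eta\le\eps$. The logarithm of the number of measures $G'$ is $O(I^{2d+3})$. \qed

\section{Proof of Proposition \ref{prop:density}}\label{app:density}

Constants in this section depend only on $\Theta$. Let $\chi(v)=(v-1)/(v+1)=\tanh(\frac12\log v)$. On $[0,\infty)$ it is increasing, concave and bounded by one in absolute value, and $\chi(v)\ge(1-1/v)/2$. By \eqref{eq:empfoc},
\begin{equation}\label{eq:basic}
P_n\chi(r_{\Gh})\ge0.
\end{equation}
For a function $v\ge0$ with $P_0v\le1$, define
\begin{equation}\label{eq:J}
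J(v):=-P_0\chi(v)=\frac12(1-P_0v)+\frac12P_0\frac{(v-1)^2}{v+1}.
\end{equation}
Then $P_0\chi(v)^2\le2J(v)$. By \eqref{eq:foc} we may take $v=r_G$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:rhoJ}
\rho(G)^2\le\int\frac{p_0}{p_\sigma}\frac{(p_G-p_\sigma)^2}{p_G+p_\sigma}\cdot\int(p_G+p_\sigma)\le4J(r_G).
\end{equation}

\paragraph{The cover.} We claim that there are $B\subset\R^d$ and $\N\subset\P(\Theta)$ with
\[
\log|\N|\le Cn\eps_n^2,\qquad P_0(B^c)\le2\eps_n^2,\qquad\sup_G\int_{B^c}p_G\le C/n,
\]
such that every $G$ has some $G'\in\N$ with $p_G\le(1+1/n)p_{G'}$ on $B$. Under (P), take $B=\R^d$ and use Proposition~\ref{prop:cover}.

Otherwise take $B=\Theta(R)$, where $R\ge\log n$ attains the infimum defining $\eps_n^2$ within a factor two. The two tail bounds are then immediate. On $B$, the function $M_G=p_G/\phi$ takes values in $[e^{-C_1R},e^{C_1R}]$. It is within $\eta=e^{-(C_1+1)R}/4$ of its Taylor polynomial of degree $\lceil C_2R\rceil$, if $C_2$ is large enough. These polynomials lie in a sup-norm ball of radius $2e^{C_1R}$ and dimension $O(R^d)$, which is covered by $\exp(O(R^{d+1}))$ balls of radius $\eta$. Keeping one measure for each occupied ball gives $|M_G-M_{G'}|\le4\eta\le M_{G'}/n$ on $B$. This proves the claim.

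\paragraph{Concentration.} The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $P_0e^{\chi(v)/4}\le e^{-J(v)/8}$. Apply Markov's inequality and a union bound, and then the binomial Chernoff bound. With probability at least $1-2e^{-x}$,
\[
J(r_{G'})\le-2P_n\chi(r_{G'})+\frac{8(\log|\N|+x)}n\quad\text{for all }G'\in\N,\qquad P_n(B^c)\le2P_0(B^c)+\frac xn.
\]
Let $G'\in\N$ correspond to $\Gh$. Then $\chi(r_{\Gh})\le\chi(r_{G'})+\frac1{2n}+2\cdot\mathbf 1_{B^c}$, so \eqref{eq:basic} yields $J(r_{G'})\le C(\eps_n^2+x/n)$. Also $\|p_{\Gh}-p_{G'}\|_1=2\int(p_{\Gh}-p_{G'})_+\le C/n$. Hence $\rho(\Gh)\le\rho(G')+C/n$, and \eqref{eq:rhoJ} finishes the proof. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

From now on, constants may depend on $p_0$. Fix a bounded set $A\subset\R^d$ of positive Lebesgue measure on which $p_0/p_\sigma$ is bounded away from zero. The next lemma also drives Theorem~\ref{thm:line}.

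\begin{lemma}\label{lem:dom}
Let $d=1$ and $p_0\notin\M_1(\Theta)$. There are a finite-dimensional space $V$ of $P_0$-integrable functions and a bounded measurable map $\theta\mapsto v_\theta$ from $\Theta$ to $V$ such that
\[
r_\theta\le v_\theta\ \text{ on }\R,\qquad P_0v_\theta\le1,\qquad v_\theta-r_\theta\le C(1-P_0v_\theta)\ \text{ on }A.
\]
Moreover, $P_0v_\theta<1$ for all but finitely many $\theta$.
\end{lemma}

\begin{proof}
By compactness it suffices to construct $v_\theta$ in a neighborhood of each $z\in\Theta$, with $P_0v_\theta<1$ for $\theta\ne z$. Set $v_z=r_z$. By symmetry, consider only $\theta=z+s$ with $s>0$. We may assume that $\mathcal I=\{s>0:z+s\in\Theta\}$ accumulates at zero.

Let $\mu$ be the image of the measure $r_z\,dP_0$ under $y\mapsto x=y-z$, and let $\gamma=N(0,1)$. Since $r_{z+s}=r_ze^{sx-s^2/2}$, condition \eqref{eq:foc} gives
\begin{equation}\label{eq:mgf}
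\int e^{sx}\,d\mu\le\int e^{sx}\,d\gamma,\qquad s\in\mathcal I.
\end{equation}
The right tail of $\mu$ thus has an exponential moment, and the moments $\mu_j=\int x^jd\mu$ are defined in $[-\infty,\infty]$. If they all equaled the moments $\gamma_j$ of $\gamma$, then $\mu=\gamma$, which says that $p_0=p_\sigma$. So there is a least $k\ge0$ with $\mu_k\ne\gamma_k$. Put
\[
e_s(x)=s^{-k}\Big(e^{sx}-\sum_{j<k}\frac{(sx)^j}{j!}\Big),\qquad e_0(x)=\frac{x^k}{k!}.
\]
For $k\ge1$ we have $e_s(x)=\frac{x^k}{(k-1)!}\int_0^1(1-t)^{k-1}e^{tsx}dt$, and for $k=0$ we have $e_s(x)=e^{sx}$. Thus, as $s\downarrow0$, $e_s$ decreases to $e_0$ on $x\ge0$. On $x<0$ it has the sign of $e_0$, and its modulus increases to $|e_0|$. Each $e_s$ with small $s>0$ is $\mu$-integrable. Dominated and monotone convergence give $\int e_sd\mu\to\mu_k/k!$. By \eqref{eq:mgf}, $\int e_sd\mu\le\int e_sd\gamma$ for $s\in\mathcal I$. Therefore $\mu_k<\gamma_k$, where possibly $\mu_k=-\infty$.

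Let $\bar e_\eta=\max(e_0,e_\eta)=\sup_{0\le s\le\eta}e_s$. For odd $k$ this is $e_\eta$, and for even $k$ we have $0\le\mu_k<\infty$. In both cases $\bar e_\eta$ is $\mu$-integrable for small $\eta$, and it decreases to $e_0$ as $\eta\downarrow0$. We can therefore fix $\eta,c>0$ with $\int\bar e_\eta\,d\mu\le\int e_s\,d\gamma-c$ for all $0<s\le\eta$. For these $s$ define
\[
v_{z+s}=r_z\,e^{-s^2/2}\Big(\sum_{j<k}\frac{(sx)^j}{j!}+s^k\bar e_\eta(x)\Big).
\]
These functions lie in a space of dimension at most $k+1$. They satisfy $v_{z+s}\ge r_{z+s}$ and $1-P_0v_{z+s}\ge ce^{-s^2/2}s^k$. On the bounded set $A$ we have $v_{z+s}-r_{z+s}\le Cs^k$.
\end{proof}

If $p_0\notin\M_1(\Theta)$, the lemma gives $P_0r_\theta<1$ outside a finite set, so $G_\sigma$ has finite support by \eqref{eq:contact}. If $p_0=\phi_\sigma*G=\phi_{\sigma'}*G'$ with $\sigma<\sigma'$, then $G=\phi_{(\sigma'^2-\sigma^2)^{1/2}}*G'$ has unbounded support, so $G\notin\P(\Theta)$. \qed

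\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Translate so that $0\in\Theta\subset\cube:=[-b,b]^d$, and write $N=N_\sigma$. Call a Borel partition $E_1,\dots,E_N$ of $\Theta$ \emph{good} if $E_k\supset\Theta\cap S_k(\xi/4)$ for every $k$. The first lemma is the clustering step of Aragam and Yang (2024). We include a proof for completeness.

\begin{lemma}\label{lem:cells}
Suppose that $N<\infty$, that $\Gh\to G_\sigma$ weakly, and that \eqref{eq:adm} holds. Then the estimated partition is good for all large $n$. If $S$ is finite, single linkage at height $4\sqrt d\,\delta_n$ eventually gives the same $N$ groups.
\end{lemma}

\begin{proof}
If $\dist(x,S)>2\sqrt d\,\delta_n$, the box $x+[-\delta_n,\delta_n]^d$ is farther than $\sqrt d\,\delta_n$ from $S$. Its $\Gh$-mass is then at most $W_1(\Gh,G_\sigma)/(\sqrt d\,\delta_n)$, so $\widehat g(x)\le t_n$. Thus $\widehat L\subset S(2\sqrt d\,\delta_n)$. Conversely, $\widehat g\,dx\to G_\sigma$ weakly and $t_n\to0$, so each fixed open ball centered in $S$ eventually meets $\widehat L$. By compactness, the Hausdorff distance between $\widehat L$ and $S$ is eventually below $\xi/12$.

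The sets $\widehat S_k=\widehat L\cap S_k(\xi/12)$ then partition $\widehat L$ and are at least $5\xi/6$ apart. Since $S_k$ is connected, any two of its points are joined by a chain in $S_k$ with steps below $\xi/12$. Hence any two points of $\widehat S_k$ are joined by a chain in $\widehat S_k$ with steps at most $\xi/4$. So the $\widehat S_k$ are the $N$ groups. A point of $S_k(\xi/4)$ is within $\xi/3$ of $\widehat S_k$ and at least $2\xi/3$ from the other groups. If $S$ is finite, each $\widehat S_k$ has diameter at most $4\sqrt d\,\delta_n$.
\end{proof}

Define $\rho_A(G)=\int_A|p_G-p_\sigma|\le C\rho(G)$. For a good partition, put
\[
\Delta(G)=\max_k\|\phi*(G|_{E_k})-\lambda_kf_k\|_1,
\]
where $G|_{E_k}$ is the unnormalized restriction. Then $|\widehat\lambda_k-\lambda_k|\le\Delta(\Gh)$ and $\lambda_k\|\widehat f_k-f_k\|_1\le2\Delta(\Gh)$. Hence
\begin{equation}\label{eq:errDelta}
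\err\le C\Delta(\Gh).
\end{equation}

\begin{lemma}\label{lem:inverse}
The following hold for all $G\in\P(\Theta)$ and all integers $m\ge m_0$. The constants $C,m_0$ do not depend on $G$ or on the good partition.
\begin{enumerate}
\item[(i)] If $\rho_A(G)\le1/m!$, then $W_1(G,G_\sigma)\le C/m$.
\item[(ii)] If $\rho_A(G)\le1/m!$ and $N<\infty$, then $\Delta(G)\le C\exp\big(-\xi m/(64d^{3/2}b)\big)$.
\item[(iii)] If $S$ is finite, then $\Delta(G)\le C\rho_A(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Moments.} The Remez inequality of Brudnyi and Ganzburg (1973) states that
\[
\sup_D|Q|\le(4d\,|D|/|A'|)^m\sup_{A'}|Q|
\]
for a polynomial $Q$ of degree at most $m$, a convex body $D$ and a subset $A'\subset D$ of positive measure. Take $D\supset A\cup[-1,1]^d$, and let $A'$ be the part of $A$ where $|Q|$ is at most twice its average over $A$, so that $|A'|\ge|A|/2$. Expanding $Q$ in products of Chebyshev polynomials on $[-1,1]^d$, we find that the absolute values of its coefficients sum to at most $C^m\int_A|Q|$. The same holds with $\cube$ in place of $A$.

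Let $d\nu=e^{-|\theta|^2/2}\,d(G-G_\sigma)$ and $R_m(\theta,y)=\sum_{i>m}(\theta\cdot y)^i/i!$. Then
\[
\frac{p_G(y)-p_\sigma(y)}{\phi(y)}=\sum_{|\alpha|\le m}\frac{y^\alpha}{\alpha!}\int\theta^\alpha d\nu+\int R_m(\theta,y)\,d\nu(\theta),
\]
and $\|R_m(\cdot,y)\|_{C^2(\cube)}\le C^m/m!$ for $y\in A$. The coefficient bound gives
\begin{equation}\label{eq:mom}
\Big|\int\theta^\alpha d\nu\Big|\le\alpha!\,C^m\Big(\rho_A(G)+\sup_{y\in A}\Big|\int R_m(\theta,y)\,d\nu\Big|\Big),\qquad|\alpha|\le m.
\end{equation}
Suppose $\rho_A(G)\le1/m!$. For $|\alpha|\le m/2$ we have $\alpha!\le\sqrt{m!}$, so the right side is at most $C^m/\sqrt{m!}$. For large $m$ it follows that
\begin{equation}\label{eq:poly}
\Big|\int Q\,d\nu\Big|\le e^{-m}\sup_{\cube}|Q|\qquad\text{whenever }\deg Q\le m/2.
\end{equation}

\medskip\noindent\textbf{Proof of (i).} Let $f$ be $1$-Lipschitz with $f(0)=0$. By Jackson's theorem, $fe^{|\theta|^2/2}$ is within $C/m$ on $\cube$ of a polynomial of degree at most $m/2$. Now use \eqref{eq:poly} and Kantorovich duality.

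\medskip\noindent\textbf{A partition of unity.} Let $j=\lfloor m/(4d)\rfloor$ and $\eta=\xi/(8b\sqrt d)$. With $T_j$ the Chebyshev polynomial, consider the Dolph--Chebyshev kernel
\[
\kappa(t)=T_j\Big(\frac{\cos(t/2)}{\cos(\eta/2)}\Big)^2,\qquad|t|\le\pi.
\]
It is a polynomial of degree $j$ in $\cos t$, and is at most one for $|t|\ge\eta$. For $|t|\le\eta/2$, the argument of $T_j$ is at least $1/\cos(\eta/4)\ge\cosh(\eta/4)$, so $\kappa(t)\ge e^{j\eta/2}/4$. Let $Z_1,\dots,Z_d$ be independent with density proportional to $\kappa$. For $\theta=(b\cos t_i)_{i\le d}\in\cube$, put $X_\theta=(b\cos(t_i+Z_i))_{i\le d}$. Then
\[
\Pr\{|X_\theta-\theta|>\xi/8\}\le\tau:=8\pi d\,\eta^{-1}e^{-j\eta/2}\le C\exp\Big(-\frac{\xi m}{64d^{3/2}b}\Big).
\]
Define $q_k(\theta)=\Pr\{X_\theta\in S_k(\xi/8)\}$ and $q_0=1-\sum_{k=1}^Nq_k$. All of these take values in $[0,1]$ on $\cube$. As convolutions with $\kappa$, they are even trigonometric polynomials of degree at most $j$ in each $t_i$. They are therefore polynomials in $\theta$ of total degree at most $m/4$.

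We have $q_0\le\tau$ on $S$, and $q_k\le\tau$ on $\Theta\setminus E_k$. On $E_k$ we have $1-q_k=q_0+\sum_{l\ne0,k}q_l$. Thus $|\mathbf 1_{E_k}-q_k|\le q_0+N\tau$ on $\Theta$. Since $q_0\ge0$, \eqref{eq:poly} gives
\[
\int q_0\,d|\nu|\le\int q_0\,d\nu+2\int q_0\,dG_\sigma\le e^{-m}+2\tau.
\]
Consequently
\begin{equation}\label{eq:ind}
\int|\mathbf 1_{E_k}-q_k|\,d|\nu|\le e^{-m}+2(N+1)\tau.
\end{equation}

\medskip\noindent\textbf{Proof of (ii).} By duality, $\Delta(G)$ is the supremum of $|\int_{E_k}h\,d\nu|$ over $k$ and over the functions
\begin{equation}\label{eq:test}
h(\theta)=\int g(y)e^{\theta\cdot y}\phi(y)\,dy,\qquad\|g\|_\infty\le1.
\end{equation}
The homogeneous part of $h$ of degree $i$ is at most $|\theta|^i/\sqrt{i!}$ in modulus, because the $i$th absolute moment of $N(0,1)$ is at most $\sqrt{i!}$. For large $m$, the Taylor polynomial $h_m$ of degree $\lfloor m/4\rfloor$ thus satisfies $|h-h_m|\le e^{-m}$ and $|h|,|h_m|\le C$ on $\cube$. Write
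\[
\mathbf 1_{E_k}h=(\mathbf 1_{E_k}-q_k)h+q_k(h-h_m)+q_kh_m.
\]
Applying \eqref{eq:ind} to the first term and \eqref{eq:poly} to the last gives $\Delta(G)\le C(\tau+e^{-m})$. Since $\xi\le b$, this proves (ii).

\medskip\noindent\textbf{Proof of (iii).} Let $S_k=\{z_k\}$, $\Pi(\theta)=\prod_l|\theta-z_l|^2$ and $M=\max_{|\alpha|\le2N}|\int\theta^\alpha d\nu|$. Fix $k$ and $f\in C^2(\cube)$. Let $Q$ be $\prod_{l\ne k}|\theta-z_l|^2$ times an affine function, chosen so that $Q$ and $f$ have the same value and gradient at $z_k$. The coefficients of $Q$ are $O(\|f\|_{C^2})$. On each $E_l$, Taylor's theorem and goodness of the partition give
\[
|f\mathbf 1_{E_k}-Q|\le C\|f\|_{C^2}|\theta-z_l|^2\le C\|f\|_{C^2}\,\Pi.
\]
Since $\Pi$ vanishes on $S$, we have $\int\Pi\,d|\nu|=\int\Pi\,d\nu\le CM$. Hence $|\int_{E_k}f\,d\nu|\le C\|f\|_{C^2}M$. Use this with $f=R_m(\cdot,y)$ and sum over $k$. Then \eqref{eq:mom} gives $M\le C^m(\rho_A(G)+M/m!)$ for all $m\ge2N$. A fixed large $m$ yields $M\le C\rho_A(G)$. The functions \eqref{eq:test} are uniformly bounded in $C^2(\cube)$, so (iii) follows.
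\end{proof}

We can now prove the theorem. Proposition~\ref{prop:density} with $x=2\log n$ and the Borel--Cantelli lemma give $\rho_A(\Gh)\le C\eps_n$ for all large $n$, almost surely. By Stirling's formula, the largest $m$ with $m!\le1/(C\eps_n)$ satisfies $m/\ell_n\to1$. Lemma~\ref{lem:inverse}(i) gives the bound on $W_1$. Lemma~\ref{lem:cells} then applies, and \eqref{eq:errDelta} with Lemma~\ref{lem:inverse}(ii) and (iii) gives \eqref{eq:general} and (c).

Under (P), $\ell_n\sim\log n/(2\log\log n)$. Under the condition in (b), eventually $\ell_n\ge c_{\alpha,d}\log n/\log\log n$. In both cases $W_1(\Gh,G_\sigma)=O(\log\log n/\log n)$, while \eqref{eq:tuning} has $t_n\delta_n^{d+1}=(\log n)^{-(d+2)/(d+3)}$. So \eqref{eq:tuning} is admissible, and (a) and (b) follow. \qed

\section{Proof of Theorem \ref{thm:line}}\label{app:line}

By Proposition~\ref{prop:finite}, Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:cells}, eventually $\widehat N=N_\sigma$ and the partition is good. By \eqref{eq:errDelta} and Lemma~\ref{lem:inverse}(iii), it remains to show that $\rho_A(\Gh)=O_P(n^{-1/2})$.

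Take $V$ from Lemma~\ref{lem:dom} and add the constants to it. After discarding one $P_0$-null set, we may regard $V$ as a subspace of $L^1(P_0)$. Let $\widehat v=\int v_\theta\,d\Gh\in V$. Then $\widehat v\ge r_{\Gh}$ and $P_0\widehat v\le1$, and \eqref{eq:basic} gives $P_n\chi(\widehat v)\ge0$. For $\delta>0$ put
\[
V_\delta=\{v\in V:v\ge0,\ P_0v\le1,\ J(v)\le\delta^2\}.
\]

\paragraph{A small envelope.} The set $V_\delta-1$ is bounded in $V$. Choose from it a basis $u_1,\dots,u_l$ of its span whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every element of $V_\delta-1$ has coordinates in $[-2,2]$. For $v\ge0$,
\[
\chi(v)^2\le(|v-1|\wedge1)^2\le3(v-1)^2/(v+1).
\]
So $F=2\sum_i(|u_i|\wedge1)$ is an envelope of $\{\chi(v):v\in V_\delta\}$, and \eqref{eq:J} gives $P_0F^2\le24(\dim V)^2\delta^2$.

A monotone transform of a subset of a finite-dimensional space is a VC-subgraph class, with index bounded in terms of the dimension. For such a class with envelope $F$, the expected supremum of $|(P_n-P_0)f|$ is at most $C(P_0F^2/n)^{1/2}$, where $C$ depends only on the index (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). Thus
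\[
\mathbb E\sup_{v\in V_\delta}|(P_n-P_0)\chi(v)|\le C\delta/\sqrt n.
\]

\paragraph{Localization.} If $J(\widehat v)>\delta^2$, then some $v=1+t(\widehat v-1)$ with $0<t<1$ has $J(v)=\delta^2$. By concavity $P_n\chi(v)\ge tP_n\chi(\widehat v)\ge0$, so $(P_n-P_0)\chi(v)\ge\delta^2$. Markov's inequality gives $\Pr\{J(\widehat v)>\delta^2\}\le C/(\delta\sqrt n)$. That is, $J(\widehat v)=O_P(1/n)$.

By \eqref{eq:J} and Cauchy--Schwarz, $P_0|\widehat v-1|\le2J(\widehat v)^{1/2}$. On $A$, Lemma~\ref{lem:dom} gives $0\le\widehat v-r_{\Gh}\le C(1-P_0\widehat v)\le2CJ(\widehat v)$. Therefore
\[
\rho_A(\Gh)\le CP_0\big[|r_{\Gh}-1|\mathbf 1_A\big]=O_P(n^{-1/2}).\tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We match moments, as is standard for correctly specified mixtures, and then transfer the construction to other densities.

\paragraph{Densities with a prescribed projection.} Suppose $w\ge0$ is bounded, $\phi*w\le1$ everywhere, and $\phi*w=1$ on a compact set $Z\subset\Theta$. For $G\in\P(Z)$, the function $wp_G$ is then a density. Its projection is $G$, by \eqref{eq:foc}.

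For $d=1$, take $w=1$, $r=1$ and $Z=[-1,1]$. For $d\ge2$, let $w$ be the multiple of $\mathbf 1\{T\le|y|\le T+1\}$ with $\max\phi*w=1$. The function $\phi*w$ is radial and vanishes at infinity, and for large $T$ its maximum is not at the origin. So it equals one on a centered sphere $Z$ of some radius $r>0$. (Spherically supported projections also appear in Polyanskiy and Sellke, 2025.) In both cases take $\Theta=[-r,r]^d$, and set
\[
a=\frac{\xi}{2r}=\frac{\sqrt d\,\xi}b\le\frac12,\qquad S_\pm=\{\theta\in Z:\pm\theta_1\ge ar\}.
\]
The sets $S_\pm$ are connected and at distance $\xi$.

\paragraph{Matching moments.} Let $L_m$ be the error of best uniform approximation of $\operatorname{sgn}x$ on $X=[-1,-a]\cup[a,1]$ by polynomials of degree at most $2m+1$. Eremenko and Yuditskii (2007, Theorem~1) show in particular that $L_m^{1/m}\to(1-a)/(1+a)$. This limit exceeds $e^{-3a}$. By the Hahn--Banach theorem, some signed measure on $X$ of total variation one annihilates these polynomials and integrates $\operatorname{sgn}$ to $L_m$. Twice its positive and negative parts are probability measures with equal moments up to order $2m+1$, and their masses on $[a,1]$ differ by $L_m$.

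Lift them to measures $\mu_m^\pm$ on $S_+\cup S_-$ by spreading the mass at $x$ uniformly over the slice $\{\theta\in Z:\theta_1=rx\}$. The slice average of a polynomial is a polynomial in $x$ of no larger degree, so the moments still agree. With $\pi_m=\mu_m^+-\mu_m^-$, Cauchy--Schwarz gives
\[
\|\phi*\pi_m\|_1^2\le\int\frac{(\phi*\pi_m)^2}\phi=\iint e^{\theta\cdot\theta'}d\pi_m\,d\pi_m\le4\sum_{i>2m+1}\frac{r^{2i}}{i!}\le\Big(\frac{C^m}{m!}\Big)^2.
\]

\paragraph{A single density.} Let $U$ be a probability measure with support $S_+\cup S_-$ and $U(S_+)=3/4$. Put $m_j=j^2$ and $n_j=\lceil m_j^{m_j/2}\rceil$. For independent uniform signs $\omega=(\omega_j)$, let
\[
G_\omega=\tfrac34U+\sum_{j\ge1}2^{-j-2}\mu_{m_j}^{\omega_j},\qquad p_0=wp_{G_\omega}.
\]
The components are $S_\pm$, and $G_\omega(S_+)>1/2$. Hence $\err\ge|\max_k\widehat\lambda_k-G_\omega(S_+)|$.

Flipping $\omega_j$ changes $G_\omega(S_+)$ by $2^{-j-2}L_{m_j}$. It changes the law of $n_j$ observations by at most $n_j\|w\|_\infty C^{m_j}/m_j!\to0$ in total variation. By Le Cam's two-point bound, the event $\mathcal E_{n_j}\ge2^{-j-3}L_{m_j}$ has probability at least $1/2-o(1)$ under the joint law of $\omega$ and the data. By the reverse Fatou lemma, it occurs infinitely often with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed $\omega$. Finally, $2^{-j-3}L_{m_j}\ge e^{-3am_j}$ for large $j$, and $m_j\sim2\log n_j/\log\log n_j$. \qed

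\section{Proof of Theorem \ref{thm:norate}}\label{app:norate}

Let $q(y)\propto(1+|y|^2)^{-2}$ be the Cauchy density on $\R^3$. We look for $p_0$ of the form $(q+g)/2$, where $g$ ranges over the complete metric space of all densities with the $L^1$ distance.

If $\Theta=\Theta_0$, every such $p_0$ has $\supp(G_\sigma)=\Theta_0$, and so $N_\sigma=2$. Indeed, $\Theta_0$ lies on the unit sphere. If some $\theta\in\Theta_0$ were outside the support, $r_\theta$ would grow exponentially on an open cone around the direction $\theta$, contradicting $P_0r_\theta\le1$. Since $\|\sum_k\widehat\lambda_k\widehat f_k-p_\sigma\|_1\le3\err$, it suffices to prove the first assertion within this family.

\paragraph{Reduction to a neighborhood.} The projection is continuous in $p_0$. To see this, let $p'$ have projection $G'$. As in \eqref{eq:basic}, $\int\chi(r_{G'})p'\ge0$, so $J(r_{G'})\le\|p'-p_0\|_1$. By \eqref{eq:rhoJ} and Lemma~\ref{lem:inverse}(i), $p'\to p_0$ in $L^1$ implies $G'\to G_\sigma$ weakly, and hence $p_{G'}\to p_\sigma$ in $L^1$.

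It follows that the sets
\[
F_k=\big\{g:\Pr\{\|T_n-p_\sigma\|_1>a_n\}\le1/3\text{ for all }n\ge k\big\}
\]
are closed. Suppose that they cover the space. By Baire's theorem, some $F_k$ has an interior point $g_*$. Fix $\beta\in(0,1/2)$ such that $(1-2\beta)g_*+2\beta g\in F_k$ for every density $g$. The corresponding data laws are $\mu+\beta Q$, where $\mu$ is a fixed measure of mass $1-\beta$ and $Q$ is any absolutely continuous law. Write $G_Q$ for the projection of $\mu+\beta Q$.

Define the posterior mean height and a related functional:
\[
\tau_G(y)=\int\theta_3\frac{\phi(y-\theta)}{p_G(y)}\,dG(\theta)\in[0,1],\qquad\Psi(G)=\int\theta_3\,dG-\int\tau_G\,d\mu.
\]
By \eqref{eq:contact} and \eqref{eq:foc}, with $G=G_Q$ and $r_\theta=\phi(\cdot-\theta)/p_G$,
\begin{equation}\label{eq:self}
\Psi(G)=\beta\,Q\tau_G,\qquad Qr_\theta\le1/\beta\quad\text{for all }\theta\in\Theta.
\end{equation}
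On the compact space $\P(\Theta)$, the functional $\Psi$ is continuous, and $G\mapsto p_G\in L^1$ is continuous and injective. So there is $\gamma>0$ such that
\begin{equation}\label{eq:sep}
|\Psi(G)-\Psi(G')|\ge\beta/2\quad\Longrightarrow\quad\|p_G-p_{G'}\|_1\ge\gamma.
\end{equation}
Fix $n\ge k$ with $a_n<\gamma/2$, and let $M=2n^2$.

\paragraph{Two kinds of remote observations.} Let $R$ be large and $L=\frac14\log R$. Consider $Y=(Ru,R-L)+\zeta$, where $u$ is a random unit vector in $\R^2$ and $\zeta$ is independent and uniform on the unit ball. Let $Q_*$ be the law of $Y$ when $u$ is uniform on the circle. Let $Q_{\mathbf u}$ be its law when $u$ is drawn uniformly from a list $\mathbf u=(u_1,\dots,u_M)$. Write points of $K$ as $\theta=(\theta',t)$, with $0\le t\le1$ and $|\theta'|\le1-t$. Up to factors bounded above and below by absolute constants,
\begin{equation}\label{eq:far}
\phi(Y-\theta)/\phi(Y)\asymp\exp\big(R\,\theta'\cdot u+t(R-L)\big).
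\end{equation}

First let $G=G_{Q_*}$. Then $1-\tau_G=r_{e_3}W$, where
\[
W(y)=\int(1-t)\frac{\phi(y-\theta)}{\phi(y-e_3)}\,dG(\theta).
\]
For $|x|\le s$, the average of $e^{x\cdot u}$ over the circle is at most $Ce^s/\sqrt s$. Using this in \eqref{eq:far} with $s=R(1-t)$ gives $Q_*W\le Ce^LR^{-1/2}=CR^{-1/4}$. By Cauchy--Schwarz and \eqref{eq:self},
\[
Q_*(1-\tau_G)\le Q_*\sqrt{r_{e_3}W}\le C\beta^{-1/2}R^{-1/8}.
\]

Next let $G=G_{Q_{\mathbf u}}$. The exponent in \eqref{eq:far} is at most $R-tL$, and it equals $R$ at $\theta=(u,0)$. Since $te^{-tL}\le1/L$, we get $\tau_G(Y)\le(C/L)\,r_{(u,0)}(Y)$. By \eqref{eq:self},
\[
Q_{\mathbf u}\tau_G\le\frac CL\sum_{i=1}^MQ_{\mathbf u}r_{(u_i,0)}\le\frac{CM}{\beta L}.
\]
As $R\to\infty$, we conclude that $\Psi(G_{Q_*})\to\beta$ and $\Psi(G_{Q_{\mathbf u}})\to0$ uniformly in $\mathbf u$. By \eqref{eq:sep}, we can fix $R$ so that the two projected densities are at least $\gamma$ apart for every $\mathbf u$.

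\paragraph{Contradiction.} By the definition of $F_k$, the event $\|T_n-p_{G_{Q_*}}\|_1\le a_n$ has probability at least $2/3$ under $(\mu+\beta Q_*)^{\otimes n}$. It has probability at most $1/3$ under each $(\mu+\beta Q_{\mathbf u})^{\otimes n}$. Now draw $u_1,\dots,u_M$ independently and uniformly. The two samples can be coupled to agree unless some index in the list is used twice, which has probability at most $\binom n2/M\le1/4$. The probabilities of the event therefore differ by at most $1/4$ on average over $\mathbf u$, a contradiction. \qed

\end{document}
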